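# Infinitely Divisible Noise and the Optimality of LMS Among Adaptive Filters with General Cost Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under non-Gaussian noise, a nonquadratic cost can lower the misadjustment of the least mean square (LMS) algorithm at the same convergence rate. That classical comparison matches rates only at the optimum. This paper asks what remains when the competing algorithm must be at least as fast as LMS at every parameter error. The setting is a small stepsize, a fixed odd nondecreasing error nonlinearity, and symmetric i.i.d. noise with finite variance and a bounded continuous density. When this speed is required for every input, LMS has the least misadjustment if and only if the noise is infinitely divisible and its Gaussian component carries at least half of its variance. Under the same requirement, the best gain over LMS for infinitely divisible noise lies between one quarter of the square root of the classical gain and that square root. For Laplacian noise the optimum nonlinearity is found explicitly, and it gains 0.48 dB instead of 3.01 dB. A necessary and sufficient condition for the optimality of LMS is also given for each fixed input distribution and each bound on the parameter error. For independent white regressors of constant norm and noise with a nonvanishing characteristic function, a counterpart is proved that is exact at finite stepsize.**

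## I. Introduction

THE choice of cost function is one of the basic design decisions in adaptive filtering. Let $X_k\in\mathbb R^d$ be the input and $D_k=W^{*T}X_k+U_{k+1}$ the desired response. A stochastic gradient algorithm whose cost has derivative $f$ updates its parameter error $W_k=W^*-\hat W_k$ by

$$W_{k+1}=W_k-\mu f(W_k^TX_k+U_{k+1})X_k. \tag{1}$$

LMS is the case $f(u)=u$. The signed error, dual sign, dead zone and least mean fourth algorithms correspond to other choices.

Sharma, Sethares and Bucklew [1], building on [2], analyzed (1) for small $\mu$ and stationary ergodic inputs. Write $g(z)=E[f(z+U)]$. Under their regularity assumptions, $W_k$ follows, on the time scale $t=k\mu$, the ordinary differential equation (ODE)

$$\dot W=-E[g(W^TX)X]. \tag{2}$$

It then fluctuates about the origin with asymptotic covariance $\frac{\mu}{2}M(f)I$, where

$$M(f)=\frac{E[f(U)^2]}{g'(0)}. \tag{3}$$

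The misadjustment is therefore proportional to $M(f)$.

The usual way to choose $f$ is to fix $g'(0)$ and minimize $E[f(U)^2]$. The solution is a multiple of the score function of the noise, as in Polyak and Tsypkin [3] and Douglas and Meng [4]. Feng *et al.* [5] solved the same variational problem over monotone $f$. In this formulation LMS is optimal only for Gaussian noise, and the gains promised under impulsive noise are large.

However, $g'(0)$ governs convergence only after the error has become small. This is pointed out in [1], where global rate bounds are derived from the function

$$\theta(z)=\sup\{m: |g(y)|\ge m|y| \text{ for all } |y|\le z\}.$$

The design problem is not reconsidered there. This leaves a natural question: *for which noise distributions can a nonlinearity improve on the misadjustment of LMS without being slower anywhere, and by how much?*

This paper answers the question. LMS remains optimal for an infinite-dimensional family of non-Gaussian noises, and this family is determined exactly. For common impulsive noise models, at most about half of the classical gain in decibels survives. The classical problem is recovered when the region in which speed is required shrinks to the origin.

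Several earlier results are related.

- Al-Naffouri and Sayed [6] optimize the nonlinearity at each instant using the current error distribution. That yields a time-varying algorithm, whereas $f$ is fixed here.
- The $H^\infty$ optimality of LMS [7] concerns worst-case disturbances and does not distinguish between noise distributions.
- The closest result is due to Akyol, Viswanatha and Rose [8]. They show that the minimum mean square estimator of a signal in additive noise is linear exactly when the signal's characteristic function is the appropriate power of that of the noise. Such a signal exists at every signal-to-noise ratio exactly when the noise is infinitely divisible. Their matching condition is an ingredient of Theorem 4 below.
- Lemma 1 adapts the known covariance identity for infinitely divisible laws [9], [10] to monotone functions.
- The duality arguments follow the pattern of Barankin's bound [11] and Wald's complete class theorem [12].

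To the best of our knowledge, the design problem with a global speed constraint has not been solved before, and the threshold of one half and the square-root law are new.

Section II formulates the problem and states the results. Section III applies them to standard noise models, and Section IV is a summary. The proofs are in the Appendices.

## II. Analysis

The following assumptions hold throughout.

- H1) $\{X_k\}$ is stationary and ergodic. A generic input $X$ satisfies $E\|X\|^4<\infty$, and $R=E[XX^T]$ is positive definite.
- H2) $\{U_k\}$ is i.i.d. and independent of the input. A generic sample $U$ is symmetric, with a bounded continuous density $h$, variance $\sigma^2<\infty$ and characteristic function $\phi$.

Let $\mathcal F$ be the class of odd nondecreasing functions $f$ such that $E[f(U)^2]<\infty$, $E|f(z+U)|<\infty$ for every $z$, and $g'(0)$ exists and is positive. This class contains all the nonlinearities allowed in [1]. Theorems 1–3 are statements about the quantities in (2) and (3). The limit theory of [1] is needed only to interpret them.

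Along (2) we have $d\|W\|^2/dt=-2G(W)$, where $G(w)=E[w^TX\,g(w^TX)]\ge 0$. For LMS, $G(w)=w^TRw$. Define the speed of $f$ relative to LMS by

$$r_f(w)=\frac{G(w)}{w^TRw}\quad(w\ne0),\qquad r_f(0)=g'(0). \tag{4}$$

Under the assumptions of [1], $r_f$ is continuous at the origin. For $0\le B\le\infty$, let

$$\mathcal F_B=\{f\in\mathcal F: r_f(w)\ge1 \text{ whenever } \|w\|\le B\},\qquad \Gamma_B=\sup_{f\in\mathcal F_B}\frac{\sigma^2}{M(f)}.$$

Thus $\mathcal F_B$ consists of the algorithms that reduce the squared error at least as fast as LMS throughout a ball, and $\Gamma_B\ge1$ is their best gain over LMS. A change of stepsize can be absorbed into $f$, so nothing is lost by using a common $\mu$. When $R=I$, the constraint says that, from every initial error in the ball, the ODE error norm never exceeds that of LMS.

The case $B=0$ is the classical problem. By scaling $f$,

$$\Gamma_0=\sup_{f\in\mathcal F}\frac{\sigma^2g'(0)^2}{E[f(U)^2]}. \tag{5}$$

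Call the noise *input-divisible with radius $B$* if

$$\phi(t)=\exp\Big\{-\frac{\gamma\sigma^2t^2}{2}-\int_{0<\|w\|\le B}E[1-\cos(tw^TX)]\,\Pi(dw)\Big\} \tag{6}$$

for some $\gamma\in[0,1]$ and some measure $\Pi$. Such a noise is infinitely divisible. It is the sum of a Gaussian variable, which carries the fraction $\gamma$ of the variance, and an independent shot noise whose shots have the form $\pm w^TX$. The *Gaussian share* $\gamma$ is determined by $\phi$, because the Lévy–Khintchine representation is unique.

To treat several criteria at once, put $M_p(f)=E[f(U)^2]/g'(0)^p$. The case $p=1$ is the misadjustment (3), and $p=0$ is the objective function used in [4].

**Theorem 1.** *Let $0\le B\le\infty$ and $0\le p\le2$. LMS minimizes $M_p$ over $\mathcal F_B$ if and only if the noise is input-divisible with radius $B$ and $\gamma\ge p/2$. When this condition fails, there is a nonlinearity*

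$$f(u)=b_0u+\sum_{j=1}^n b_j\sin(t_ju),\qquad \inf f'>0, \tag{7}$$

*with $\inf_{\|w\|\le B}r_f(w)>1$ and $M_p(f)<\sigma^2$.*

Nonlinearities of the form (7) satisfy the conditions imposed on $f$ in [1].

Consider the special case $d=1$, $X=\pm1$. The constraint becomes $g(z)\ge z$ on $[0,B]$, which is $\theta(B)\ge1$ for $0<B<\infty$. For $B=\infty$ it holds exactly when $r_f\ge1$ for *every* input. In this case (6) is the general symmetric Lévy–Khintchine formula, and we obtain the following.

**Corollary.** *Among the nonlinearities with $g(z)\ge z$ for all $z\ge0$:*

- *LMS minimizes $E[f(U)^2]$ if and only if the noise is infinitely divisible.*
- *LMS minimizes the misadjustment if and only if the noise is infinitely divisible and at least half of its variance is Gaussian.*

The sufficiency in Theorem 1 has a simple explanation. In the error signal, a noise shot $w^TX$ looks like a parameter error $w$. A nonlinearity that responds fully to the parameter error must also pass the shot. Appendix I shows that, under (6), every $f\in\mathcal F_B$ with $r_0=g'(0)$ satisfies

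$$E[f(U)^2]\ge\sigma^2(\gamma r_0^2+1-\gamma). \tag{8}$$

Hence $M(f)\ge\sigma^2(\gamma r_0+(1-\gamma)/r_0)$. Over $r_0\ge1$, this bound is minimized at $r_0=1$ exactly when $\gamma\ge1/2$.

Matching the speed at every point may seem too demanding. A weaker requirement matches only the area under the ODE learning curve. Let $X$ be spherically symmetric with $R=I$. Then $r_f$ depends only on $s=\|w\|$, and (2) gives $\dot s=-r_f(s)s$. From an initial error of norm $b$, the area $\int_0^\infty\|W\|^2dt$ equals

$$\mathcal A_f(b)=\int_0^b\frac{s\,ds}{r_f(s)}.$$

Let $\mathcal F_{\rm area}$ consist of the $f\in\mathcal F_0$ with $\mathcal A_f(b)\le b^2/2$, the value for LMS, for every $b>0$.

**Theorem 2.** *Let $X$ be spherically symmetric with $R=I$, and let $0\le p\le2$. LMS minimizes $M_p$ over $\mathcal F_{\rm area}$ if and only if (6) holds with $B=\infty$, $\gamma\ge p/2$, and a measure $\Pi$ under which $\|w\|$ has a density $\kappa(s)/s$ with $\kappa$ nonincreasing.*

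For $X=\pm1$, the condition on $\Pi$ says that the noise is self-decomposable [13, Sec. 15]. The threshold on $\gamma$ is unchanged.

The next result measures how much of the classical gain survives.

**Theorem 3.**

*a) For every noise, input and $B$, $\ \Gamma_B\ge(1+\sqrt{\Gamma_0})/4$.*

*b) If the noise is input-divisible with radius $B$, then $\Gamma_B\le\sqrt{\Gamma_0}$. If also $0<\gamma\le1/2$, then*

$$\Gamma_B\le\frac1{2\sqrt{\gamma(1-\gamma)}}. \tag{9}$$

*c) If the input is zero-mean Gaussian and the noise is any scale mixture of zero-mean Gaussians, then $\Gamma_\infty\le4\cdot3^{-3/4}\sqrt{\Gamma_0}$.*

The constant in c) is less than $1.76$. In cases b) and c), the global speed requirement therefore halves the gain in decibels, up to an absolute additive constant. Section III shows that (9) is sharp.

By [1], the momentum algorithm with factor $\alpha$ and stepsize $\mu(1-\alpha)$ has the same ODE and covariance as (1). Theorems 1–3 thus apply to momentum algorithms as well.

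The last result involves no small-stepsize limit. It does require independent regressors.

**Theorem 4.** *Let the $X_k$ be i.i.d. with $R=I$ and $\|X_k\|^2=d$. Suppose that $\phi$ has no zeros and that $\eta=\mu d\in(0,1)$. The following are equivalent.*

*i) There is a measurable $f$ for which $E\|W_k\|^2$ is strictly smaller than for LMS, for every $k\ge1$ and every deterministic $W_0$.*

*ii) There is no random vector $V$, independent of $X$, such that $V^TX$ has characteristic function $\phi^{\eta/(1-\eta)}$.*

*Under ii), $f$ can be chosen of the form (7), and with $\limsup_k E\|W_k\|^2$ strictly below the limit for LMS.*

If the entries of $X$ are independent random signs, then $V^TX$ can have any symmetric law. For noise as in Theorem 4, LMS with $\eta=1/(n+1)$ then cannot be improved in the sense of i) exactly when $U$ is a sum of $n$ i.i.d. terms. It is unimprovable at every $\eta\in(0,1)$ exactly when $U$ is infinitely divisible. No Gaussian share appears here, because the choice $W_0=0$, $k=1$ in i) forces $E[f(U)^2]<\sigma^2$. Theorem 4 is thus the counterpart of the case $p=0$.

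## III. Applications

### A. Gaussian Inputs

Let $X$ be zero-mean Gaussian and $B=\infty$. Then $E\cos(tw^TX)=\exp(-t^2w^TRw/2)$. Condition (6) says that $U$ is distributed as $\sqrt S\,\xi$, where $\xi$ is standard Gaussian and $S\ge0$ is independent of $\xi$ and infinitely divisible. Moreover, $\gamma\sigma^2=\operatorname{ess\,inf}S$ [13, Sec. 24].

So LMS has the least misadjustment in $\mathcal F_\infty$ exactly when the noise is Gaussian with an infinitely divisible random variance that never falls below half of its mean. For white inputs, Theorem 2 gives the same statement for $\mathcal F_{\rm area}$, with "self-decomposable" in place of "infinitely divisible."

Laplacian, logistic and Student noise (with more than two degrees of freedom) all have a self-decomposable $S$ with essential infimum zero. In the three cases, $S$ is exponential, a sum of independent exponentials, and inverse gamma [14], respectively. Add an independent Gaussian background to any of them. Under either speed requirement, LMS is then optimal exactly when the background carries at least half of the total power.

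For Bernoulli–Gaussian impulses in a Gaussian background, $S$ takes two values and is not infinitely divisible. LMS can then always be improved, but Theorem 3c) limits the improvement.

### B. Middleton Class A Noise

In this model of impulsive interference [15],

$$S=\sigma^2\big(\gamma+(1-\gamma)K/A\big),$$

where $K$ is Poisson with mean $A$ and $0<\gamma<1$. Take a white Gaussian input with $R=I$. Then (6) holds as soon as $B^2$ is at least $(1-\gamma)\sigma^2/A$, the power of one impulse. For such $B$, LMS is optimal exactly when $\gamma\ge1/2$, however small $A$ is.

This model also shows that (9) is sharp. Fix $\sigma^2$ and $\gamma\le1/2$. Let $\psi$ be the function that clips its argument at $\pm L$, so that $g_\psi'(0)=\Pr(|U|<L)$. The impulsive part of $U$ vanishes with probability at least $1-A$, and its mean absolute value is at most $\sigma\sqrt A$. Letting $A\to0$ and then $L\to\infty$ therefore gives

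$$E[U\psi(U)]\to\gamma\sigma^2,\qquad E[\psi(U)^2]\to\gamma\sigma^2,\qquad g_\psi'(0)\to1.$$

For $r_0\ge1$, the function $f(u)=u+(r_0-1)\psi(u)$ belongs to $\mathcal F_\infty$, and

$$M(f)\to\sigma^2\big(\gamma r_0+(1-\gamma)/r_0\big).$$

Take $r_0=\sqrt{(1-\gamma)/\gamma}$ to match (9). Also, $\Gamma_0\le1/\gamma$ by Lemma 1 and the Cauchy–Schwarz inequality, and $f=\psi$ attains this value in the limit. Hence, as $A\to0$,

$$\Gamma_0\to\frac1\gamma,\qquad \Gamma_\infty\to\frac1{2\sqrt{\gamma(1-\gamma)}}.$$

With $\gamma=0.01$, the classical gain is 20 dB, and the gain at equal global speed is 7.0 dB.

### C. Laplacian Noise

Let $h(u)=\frac12e^{-|u|}$. The classical optimum is the signed error algorithm, with $\Gamma_0=2$, or 3.01 dB.

Under the requirement $g(z)\ge z$ for all $z\ge0$, Appendix IV shows that the misadjustment is minimized, uniquely up to null sets, by the odd function

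$$f_*(u)=\begin{cases}c-\beta\big(1-e^{-2(c-u)}\big), & 0<u\le c,\\ u, & u>c,\end{cases} \tag{10}$$

where $c\approx1.860$ and $\beta\approx0.988$. This nonlinearity jumps at the origin, like the sign function, and coincides with LMS for large errors. Its gain is $\Gamma_\infty\approx1.117$, or 0.48 dB.

## IV. Summary

This paper compared LMS with algorithms that use a fixed monotone error nonlinearity and are nowhere slower than LMS. For small stepsizes and symmetric noise of finite variance, LMS has the least misadjustment exactly when the noise is a Gaussian variable plus an independent shot noise built from the input, with the Gaussian part carrying at least half of the power. For noise of this form with any Gaussian share, the best gain is of the order of the square root of the classical gain. Related characterizations were obtained for the area under the learning curve and, with independent white regressors of constant norm, at finite stepsize.

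The results do not cover algorithms that vary the stepsize or the nonlinearity over time. The radius $B$ also matters. The upper bounds in Theorem 3 require speed at parameter errors comparable to the noise impulses, and they need not hold when the initial error is known to be much smaller.

## APPENDIX I

This appendix proves (8), the sufficiency in Theorems 1 and 2, and Theorem 3.

Assume (6). Let $\nu$ be the symmetric measure on $\mathbb R\setminus\{0\}$ defined by

$$\int F\,d\nu=\int E[F(w^TX)]\,\Pi(dw)$$

for even $F\ge0$ with $F(0)=0$. As $t\to0$, we have $-2t^{-2}\log\phi(t)\to\sigma^2$. Fatou's lemma and the bound $2(1-\cos tz)\le t^2z^2$ then give

$$\int z^2\nu(dz)=\int w^TRw\,\Pi(dw)=(1-\gamma)\sigma^2. \tag{11}$$

We may therefore write $U=U_G+U_J$ with independent symmetric terms. Here $U_G$ is Gaussian with variance $\gamma\sigma^2$, and $U_J$ has Lévy measure $\nu$ and variance $(1-\gamma)\sigma^2$.

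**Lemma 1.** *For every $f\in\mathcal F$,*

$$E[U_Gf(U)]=\gamma\sigma^2g'(0),\qquad E[U_Jf(U)]=\int G(w)\,\Pi(dw).$$

*Proof:* The first identity is trivial if $\gamma=0$. Otherwise put $v=\gamma\sigma^2$. Shifting the Gaussian density gives

$$g(z)=e^{-z^2/2v}E\big[f(U)e^{zU_G/v}\big].$$

This expectation converges absolutely for every real $z$, so it can be differentiated under the integral at $z=0$. That proves the first identity.

For the second, we may take $f$ right-continuous, since $U$ has a density. Then

$$f(u)-f(0)=\int(1_{\{u\ge y\}}-1_{\{0\ge y\}})\,df(y).$$

Since $EU_J=0$ and $E|U_Jf(U)|<\infty$, Fubini's theorem gives $E[U_Jf(U)]=\int T\,df$, where

$$T(y)=E\big[U_J(1_{\{U\ge y\}}-1_{\{0\ge y\}})\big]=E\big[U_J1_{\{U\ge y\}}\big].$$

The function $T$ is continuous and integrable. For $t\neq0$ its Fourier transform is

$$\frac{E[U_Je^{itU}]}{it}=\frac{\phi(t)}{t}\int z\sin(tz)\,\nu(dz).$$

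The function

$$T_1(y)=\frac12\int|z|\Pr(|U-y|<|z|)\,\nu(dz)$$

is integrable and has the same transform. It is continuous by dominated convergence, since $h$ is bounded and (11) holds. Thus $T=T_1$ everywhere.

Finally,

$$\int\Pr(|U-y|<|z|)\,df(y)=E[f(U+|z|)-f(U-|z|)]=2g(|z|).$$

Tonelli's theorem gives $\int T\,df=\int zg(z)\,\nu(dz)=\int G\,d\Pi$. ∎

*Proof of (8) and of sufficiency in Theorem 1:* Let $f\in\mathcal F_B$. Then $G(w)\ge w^TRw$ on the ball, so (11) gives

$$\int G\,d\Pi\ge(1-\gamma)\sigma^2. \tag{12}$$

Apply Bessel's inequality to $f(U)$ and the orthogonal variables $U_G$ and $U_J$, omitting either one if it vanishes. By Lemma 1 and (12), the result is (8).

Now $r_0\ge1$. If $\gamma\ge p/2$, the weighted arithmetic–geometric mean inequality gives

$$\gamma r_0^2+1-\gamma\ge r_0^{2\gamma}\ge r_0^p.$$

Hence $M_p(f)\ge\sigma^2$, which is the value for LMS. ∎

*Proof of sufficiency in Theorem 2:* Define

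$$\bar r_f(b)=\frac2{b^2}\int_0^b s\,r_f(s)\,ds.$$

For $f\in\mathcal F_{\rm area}$, Jensen's inequality gives $\bar r_f(b)\ge b^2/(2\mathcal A_f(b))\ge1$.

By (11), $\int s\kappa(s)\,ds=(1-\gamma)\sigma^2$, so $\kappa$ decreases to zero. We can thus write

$$\kappa(s)=2\sigma^2\int_{(s,\infty)}b^{-2}\,m(db) \tag{13}$$

almost everywhere, for a measure $m$ on $(0,\infty)$ of mass $1-\gamma$. Then

$$\int G\,d\Pi=\int s\kappa(s)r_f(s)\,ds=\sigma^2\int\bar r_f\,dm\ge(1-\gamma)\sigma^2.$$

This is (12), and the rest of the preceding proof applies. ∎

*Proof of Theorem 3:* a) Let $\psi\in\mathcal F$ satisfy $E[\psi(U)^2]=\sigma^2$, and put $y=g_\psi'(0)$. By (5), the supremum of such $y$ is $\sqrt{\Gamma_0}$. The function $f(u)=u+\psi(u)$ lies in $\mathcal F_\infty$ because $r_\psi\ge0$. It satisfies $M(f)\le4\sigma^2/(1+y)$, which proves a).

b) Inequality (9) follows from (8) and $\gamma r_0+(1-\gamma)/r_0\ge2\sqrt{\gamma(1-\gamma)}$.

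For the other bound, suppose that $E[f(U)^2]\ge\sigma^2/C^2$ on $\mathcal F_B$ and that $\Gamma_0<\infty$. By (5), also $E[f(U)^2]\ge\sigma^2r_0^2/\Gamma_0$. The geometric mean of these two inequalities gives

$$\Gamma_B\le C\sqrt{\Gamma_0}. \tag{14}$$

By (8), we may take $C=1$.

c) Write $U=\sqrt S\,\xi$. Then $ES=\sigma^2$, and $S>0$ almost surely because $U$ has a density. Let $n_v$ be the $N(0,v)$ density. For $f\in\mathcal F_\infty$, set

$$I_1(v)=\frac1v\int uf(u)n_v(u)\,du,\qquad I_2(v)=\int f(u)^2n_v(u)\,du.$$

Both take values in $[0,\infty]$, and $EI_2(S)=E[f(U)^2]$.

Given $q>0$, choose $w$ with $w^TRw=q$, and let $Z=w^TX$. Then

$$G(w)=\tfrac12E\big[Z\{f(Z+U)+f(Z-U)\}\big],$$

and the integrand is nonnegative. Condition on $S$ and regress $Z$ on $Z\pm U$. Whenever $I_1(S+q)$ is finite, the conditional value of the right side is $qI_1(S+q)$. Therefore

$$1\le r_f(w)\le EI_1(S+q)\qquad\text{for every }q>0. \tag{15}$$

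Let $S'$ be an independent copy of $S$. Put $L=\max(S,S')$ and $v=S+S'/2$, so that $L/2\le v\le3L/2$. The Cauchy–Schwarz inequality gives

$$I_1(v)^2\le I_2(L)\int\frac{u^2n_v(u)^2}{v^2n_L(u)}\,du=\frac{I_2(L)\,L^2}{\{v(2L-v)\}^{3/2}}\le\Big(\frac43\Big)^{3/2}\frac{I_2(L)}L.$$

Take $q=S'/2$ in (15), multiply by $S'$ and average. Since $S'\le L$ and $I_2(L)\le I_2(S)+I_2(S')$,

$$\sigma^2\le E[S'I_1(v)]\le\Big(\frac43\Big)^{3/4}E\sqrt{S'I_2(L)}\le\Big(\frac43\Big)^{3/4}\sigma\sqrt{2E[f(U)^2]}.$$

Thus (14) holds with $C^2=2(4/3)^{3/2}$, that is, $C=4\cdot3^{-3/4}$. ∎

## APPENDIX II

This appendix proves the necessity in Theorems 1 and 2. It uses the following standard alternative.

**Lemma 2.** *Let $\Omega$ be a compact metric space and $\mathcal V$ a linear space of continuous real functions on $\Omega$. Either $\mathcal V$ contains a strictly positive function, or some probability measure on $\Omega$ annihilates $\mathcal V$.*

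*Proof:* Suppose $\mathcal V$ misses the open convex cone of strictly positive functions. The Hahn–Banach theorem gives a nonzero continuous functional that vanishes on $\mathcal V$ and is nonnegative on the cone. By the Riesz representation theorem, it is a positive multiple of a probability measure. ∎

Let $\mathcal L$ be the linear span of the functions $u$ and $\sin tu$, $t\in\mathbb R$. For $\psi\in\mathcal L$, define $g_\psi$ and $r_\psi$ by the same formulas as before. They are linear in $\psi$. Let $\Omega$ be the closed ball of radius $B$ if $B<\infty$, and the one-point compactification of $\mathbb R^d$ if $B=\infty$.

For $\psi(u)=u$, we have $r_\psi\equiv1$. For $\psi(u)=\sin tu$, we have $g_\psi(z)=\phi(t)\sin tz$, and so $r_\psi=\phi(t)k_t$, where

$$k_t(w)=\frac{E[Z\sin tZ]}{E[Z^2]},\qquad Z=w^TX.$$

The following bounds hold:

$$|k_t(w)|\le|t|,\qquad |k_t(w)-t|\le\frac{|t|^3E[Z^4]}{6E[Z^2]},\qquad |k_t(w)|\le E[Z^2]^{-1/2}.$$

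By H1, $k_t$ is therefore continuous on $\Omega$, with $k_t(0)=t$ and $k_t(\infty)=0$. Hence every $r_\psi$ is continuous on $\Omega$.

*Proof of necessity in Theorem 1:* For $\psi\in\mathcal L$ and small $\epsilon>0$, the function $f(u)=u+\epsilon\psi(u)$ has the form (7) and belongs to $\mathcal F$. It satisfies $r_f=1+\epsilon r_\psi$ and

$$M_p(f)=\sigma^2\{1+2\epsilon\Lambda(\psi)+O(\epsilon^2)\},\qquad \Lambda(\psi)=\frac{E[U\psi(U)]}{\sigma^2}-\frac p2g_\psi'(0).$$

Adjoin an isolated point to $\Omega$, and extend $r_\psi$ to it by the value $-\Lambda(\psi)$. Apply Lemma 2 to the extended functions.

In the first case of the lemma, some $\psi$ has $\min_\Omega r_\psi>0$ and $\Lambda(\psi)<0$. For small $\epsilon$, the function $f$ is then the improvement described in the theorem.

In the second case, there are a number $m_0\ge0$ and a measure $m$ on $\Omega$, with $m_0+m(\Omega)=1$, such that

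$$m_0\Lambda(\psi)=\int r_\psi\,dm\qquad\text{for all }\psi\in\mathcal L.$$

Taking $\psi(u)=u$ gives $m(\Omega)=m_0(1-p/2)$, so $m_0>0$. Replace $m$ by $m/m_0$, which has mass $1-p/2$. Taking $\psi(u)=\sin tu$ now gives

$$-\phi'(t)=\sigma^2\phi(t)\Big\{\frac{pt}2+\int k_t\,dm\Big\}. \tag{16}$$

This is a linear ODE for $\phi$ with a continuous coefficient and with $\phi(0)=1$. For $w\ne0,\infty$,

$$\int_0^tk_\tau(w)\,d\tau=\frac{E[1-\cos(tw^TX)]}{w^TRw}.$$

Solving (16) therefore yields (6), with

$$\gamma=\frac p2+m(\{0\}),\qquad \Pi(dw)=\frac{\sigma^2\,m(dw)}{w^TRw}\quad(w\ne0,\infty).$$

So if the condition of Theorem 1 fails, the first case must occur. ∎

*Proof of necessity in Theorem 2:* Repeat the argument on $\Omega=[0,\infty]$, with $\bar r_\psi$ in place of $r_\psi$. These averages are continuous on $\Omega$ and agree with $r_\psi$ at both endpoints.

In the first case, $\bar r_\psi\ge\delta>0$ and $\Lambda(\psi)<0$. Since $r_\psi$ is bounded, there is a constant $C$ such that, for small $\epsilon$,

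$$\frac1{1+\epsilon r_\psi}\le1-\epsilon r_\psi+C\epsilon^2.$$

Hence $f(u)=u+\epsilon\psi(u)$ satisfies $g'(0)>1$ and

$$\mathcal A_f(b)\le\frac{b^2}2(1-\epsilon\delta+C\epsilon^2)\qquad\text{for all }b.$$

For small $\epsilon$ it lies in $\mathcal F_{\rm area}$ and has $M_p(f)<\sigma^2$.

In the second case, (16) holds with the averages $\bar k_t$ in place of $k_t$. Define $\kappa$ by (13). It is nonincreasing, and Fubini's theorem gives

$$\sigma^2\int\bar k_t\,dm=\sigma^2m(\{0\})\,t+\int_0^\infty s\kappa(s)k_t(s)\,ds.$$

Solving the ODE gives (6) with $\gamma=p/2+m(\{0\})$ and with density $\kappa(s)/s$ for $\|w\|$. ∎

## APPENDIX III

This appendix proves Theorem 4. Put $Z=w^TX$ and $e=Z+U$. Because $\|X\|^2=d$ and the regressors are independent, (1) gives

$$E\big[\|W_{k+1}\|^2\mid W_k=w\big]=\Big(1-\frac1d\Big)\|w\|^2+\frac1dE\big[(Z-\eta f(e))^2\big]. \tag{17}$$

For LMS the right side is $\rho\|w\|^2+\eta^2\sigma^2/d$, where $\rho=1-\eta(2-\eta)/d\in(0,1)$.

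*i) implies ii).* Suppose that $Z=V^TX$ has characteristic function $\chi=\phi^{\eta/(1-\eta)}$. Since $\chi$ is twice differentiable, $E\|V\|^2=E[Z^2]<\infty$. As in [8],

$$E\big[(Z-\eta e)e^{it(Z+U)}\big]=-i\{(1-\eta)\chi'(t)\phi(t)-\eta\chi(t)\phi'(t)\}. \tag{18}$$

The right side vanishes for all $t$, so $E[Z\mid e]=\eta e$. Thus LMS minimizes the average of (17) over $w=V$, among all measurable $f$. No $f$ can then be strictly better at $k=1$ for every $W_0$.

*ii) implies i).* For $\psi\in\mathcal L$, set

$$\Delta_\psi(w)=\frac{E[(Z-\eta e)\psi(e)]}{1+\|w\|^2}.$$

This function is even in $w$ and continuous on the one-point compactification of $\mathbb R^d$. Its value at infinity is $1-\eta$ for $\psi(u)=u$, and $0$ for $\psi(u)=\sin tu$.

Suppose that a probability measure $m$ annihilates every $\Delta_\psi$. The choice $\psi(u)=u$ shows that $m$ is not concentrated at infinity. Let $V$ have law proportional to $m(dw)/(1+\|w\|^2)$ on $\mathbb R^d$, and multiply it by an independent random sign. Then $E\|V\|^2<\infty$, and the characteristic function $\chi$ of $V^TX$ is real.

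The choices $\psi(u)=\sin tu$, together with (18), give $(1-\eta)\chi'\phi=\eta\chi\phi'$. Since $\phi>0$, it follows that $\chi=\phi^{\eta/(1-\eta)}$, contrary to ii).

By Lemma 2, some $\psi\in\mathcal L$ therefore has $\Delta_\psi\ge\delta>0$. Also, $E[\psi(e)^2]\le C(1+\|w\|^2)$ for some $C$. Replacing $u$ by $f(u)=u+\epsilon\psi(u)$ lowers (17) by at least

$$\frac{2\epsilon\eta\delta-C\epsilon^2\eta^2}{d}\,(1+\|w\|^2).$$

For small $\epsilon$, the function $f$ has the form (7), and there is a $\delta'\in(0,\rho)$ such that

$$E\|W_{k+1}\|^2\le(\rho-\delta')E\|W_k\|^2+\eta^2\sigma^2/d-\delta'.$$

Induction on $k$ proves i), and letting $k\to\infty$ proves the last assertion of the theorem. ∎

## APPENDIX IV

This appendix proves the optimality of (10). For $h(u)=\frac12e^{-|u|}$, $f\in\mathcal F$ and $z>0$, direct substitution gives

$$\frac{g(z)}z=E[f(U)\ell_z(U)],\qquad \ell_z(u)=\operatorname{sgn}(u)\,\frac{e^{-z}\big(e^{2\min(|u|,z)}-1\big)}{2z}.$$

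Letting $z\to0$ gives $g'(0)=E|f(U)|$. Since $\sigma^2=2$, it follows that $\Gamma_0=2$, attained by the sign function.

Define

$$\beta(t)=\frac{3(\sinh t-t)}{e^t(1-e^{-t})^3},\qquad t>0.$$

The numerator and denominator vanish at $t=0$, and the ratio of their derivatives is $3/(2+4e^{-t})$. This ratio increases from $1/2$ to $3/2$. So $\beta(t)$ is increasing, with values in $(1/2,3/2)$.

For $c\in[1.8,1.9]$, put $\beta=\beta(c)$ in (10). Then $a=f_*(0+)=c-\beta(1-e^{-2c})$ is positive, and $f_*$ is increasing.

*Feasibility.* Let

$$y(t)=\frac\beta3e^t(1-e^{-t})^3-(\sinh t-t).$$

Then $y(0)=y'(0)=y(c)=0$ and $y-y''=t-\beta(1-e^{-2t})$. Also $y\ge0$ on $[0,c]$, because $\beta(t)\le\beta(c)$ there.

Let $g_*$ be the odd function equal to $z+y(c-z)$ on $[0,c]$ and to $z$ for $z\ge c$. It is continuously differentiable, satisfies $g_*-g_*''=f_*$ almost everywhere, and differs from $z$ by a bounded function. Since $h$ is the Green's function of $1-d^2/dz^2$, we have $g_*=h*f_*$. Thus $g_*(z)\ge z$ for $z\ge0$, with equality for $z\ge c$. Integration gives

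$$r_*=g_*'(0)=E|f_*(U)|=c+e^{-c}-\beta(1-e^{-c})^2.$$

*Optimality.* Consider the positive measure

$$m(dz)=2ze^{-z}1_{\{z>c\}}\,dz+(2\beta-1)ce^{-c}\,\delta_c(dz).$$

Its mass is $|m|=e^{-c}(2+c+2\beta c)$. Comparing derivatives on $(0,\infty)$ and values at $0+$ shows that

$$f_*(u)=a\operatorname{sgn}(u)+\int\ell_z(u)\,m(dz).$$

The continuous function $ar_*-|m|$ of $c$ is about $-0.11$ at $c=1.8$ and about $0.08$ at $c=1.9$. Choose $c$ to be a zero of it. Numerically, $c\approx1.860$, $\beta\approx0.988$ and $a\approx0.895$.

For any $f\in\mathcal F$ with $g(z)\ge z$ on $[0,\infty)$,

$$E[f(U)f_*(U)]=a\,g'(0)+\int\frac{g(z)}z\,m(dz)\ge a\,\big(g'(0)+r_*\big).$$

Equality holds for $f=f_*$, because $m$ is supported on $[c,\infty)$. Hence $E[f_*(U)^2]=2ar_*$, and

$$E[f(U)^2]\ge2a\,g'(0)+E\big[(f(U)-f_*(U))^2\big].$$

It follows that $M(f)\ge2a=M(f_*)$, with equality only if $f=f_*$ almost everywhere. Therefore $\Gamma_\infty=1/a\approx1.117$. ∎

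## REFERENCES

[1] R. Sharma, W. A. Sethares, and J. A. Bucklew, "Asymptotic analysis of stochastic gradient-based adaptive filtering algorithms with general cost functions," *IEEE Trans. Signal Processing*, vol. 44, no. 9, 1996.

[2] J. A. Bucklew, T. G. Kurtz, and W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Trans. Inform. Theory*, vol. 39, pp. 966–978, 1993.

[3] B. T. Polyak and Ya. Z. Tsypkin, "Optimal pseudogradient adaptation algorithms," *Automat. Remote Control*, vol. 41, 1980.

[4] S. C. Douglas and T. H.-Y. Meng, "Stochastic gradient adaptation under general error criteria," *IEEE Trans. Signal Processing*, vol. 42, pp. 1335–1351, 1994.

[5] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, "Optimal convex M-estimation via score matching," arXiv:2403.16688, 2024.

[6] T. Y. Al-Naffouri and A. H. Sayed, "Adaptive filters with error nonlinearities: Mean-square analysis and optimum design," *EURASIP J. Appl. Signal Processing*, no. 4, pp. 192–205, 2001.

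[7] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, pp. 267–280, 1996.

[8] E. Akyol, K. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," *IEEE Trans. Inform. Theory*, vol. 58, 2012; arXiv:1104.1217.

[9] C. Houdré, V. Pérez-Abreu, and D. Surgailis, "Interpolation, correlation identities, and inequalities for infinitely divisible variables," *J. Fourier Anal. Appl.*, vol. 4, pp. 651–668, 1998.

[10] B. Arras and C. Houdré, "On Stein's method for infinitely divisible laws with finite first moment," arXiv:1712.10051.

[11] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, pp. 477–501, 1949.

[12] A. Wald, *Statistical Decision Functions.* New York: Wiley, 1950.

[13] K. Sato, *Lévy Processes and Infinitely Divisible Distributions.* Cambridge, U.K.: Cambridge Univ. Press, 1999.

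[14] C. Halgreen, "Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions," *Z. Wahrsch. Verw. Gebiete*, vol. 47, pp. 13–17, 1979.

[15] D. Middleton, "Statistical-physical models of electromagnetic interference," *IEEE Trans. Electromagn. Compat.*, vol. EMC-19, pp. 106–127, 1977.
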